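# A short proof, and a correction, of the consistency theorem for multiple predicting cross-validation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Multiple predicting cross-validation (*MPCV*) fits a model on each of $K$ folds and scores the average of the $K-1$ out-of-fold predictions of each response. Jung (2018, Theorem 2.2) states that, under five conditions, it consistently selects the true model among the non-empty subsets of a fixed set of regressors. We prove that statement, as published, from one elementary inequality. The proof shows that the conditions allow only one regressor. We therefore also study the natural weaker condition in which only the folds actually used must be balanced. For regular fixed designs and *iid* errors of finite positive variance, *MPCV* is then inconsistent whenever some regressor is irrelevant. Averaging the squared errors instead of the predictions restores consistency, provided that both the number and the size of the folds diverge. This too has a short, direct proof.

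**KEYWORDS**

Cross-validation; $K$-fold cross-validation; linear model; variable-selection consistency

## 1. Introduction

Cross-validation (CV), as formalised by Stone (1974) and Geisser (1975), estimates prediction error. Whether it also identifies a true model depends on how the data are divided. Arlot and Celisse (2010) survey both questions.

In the linear model, Zhang (1993) showed that ordinary $K$-fold CV overfits with positive limiting probability. Shao (1993) obtained consistency by letting the validation fraction tend to one, with splits that either form a balanced incomplete block design or are drawn at random in sufficient number. Yang (2007) treated general regression procedures, using a single split or voting over splits, and Lei (2025) gives a streamlined version of Yang's consistency result.

Motivated by Shao's theorem, Jung (2018) proposed *MPCV*, which fits on one fold, predicts the others, and averages the predictions. The main result there, Theorem 2.2, asserts variable-selection consistency. The only argument for it that we know is the original one. It passes through a matrix inversion identity and two expansions adapted from Shao (1993), and it has gaps that we identify below.

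Our proof of that theorem takes a few lines and uses no probability. It is short because two of the hypotheses together force the design to have one column. Thus the published theorem is true, but it does not address a choice between competing models.

The source of this degeneracy is a balance condition imposed on every subset of a given size. Suppose it is imposed only on the folds, as was presumably intended. We show that the theorem is then false, so that this reading has no proof at all. We then prove consistency for the criterion that averages the squared errors, when $K\to\infty$ and $n/K\to\infty$. Neither reversing the folds (see also Zhan and Yang 2022) nor the principle that validation should dominate is new. Our contribution to this last result is a direct proof for $K$ disjoint construction sets, using only second moments.

Section 2.1 defines the two criteria, and Section 2.2 treats the published theorem. Section 2.3 gives the results under the weaker condition, and Section 3 discusses their scope. All proofs are in the Appendix, and none relies on a result of Jung (2018) or Shao (1993).

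## 2. Multiple predicting cross-validation

### 2.1. Two criteria in the linear model

Let
$$
\mathbf Y=\mathbf X\beta+\boldsymbol\epsilon ,
$$
where $\mathbf X$ is a deterministic $n\times p$ matrix with rows $\mathbf x_i'$, and $p$ and $\beta$ are fixed. The errors are *iid* with mean zero and variance $\sigma^2\in(0,\infty)$. As in Section 2.1 of Jung (2018), the candidates are the $2^p-1$ non-empty sets $D\subseteq\{1,\ldots,p\}$. The true model $D^*=\{j:\beta_j\ne0\}$ is one of them. We write $d=|D|$.

The observations are divided into $K\ge2$ folds of size $n_K=n/K$, where $K$ may depend on $n$. Subscripts $k$ and $(-k)$ select the rows inside and outside fold $k$. The folds are regarded as given, and random folds are discussed in Section 2.3.

Let $\hat\beta_{k,D}\in\mathbb R^p$ be the least-squares estimate of model $D$ from fold $k$, with zeros outside $D$. Put $\bar\beta_{(-k),D}=(K-1)^{-1}\sum_{l\ne k}\hat\beta_{l,D}$. The *MPCV* choice $D_{MPCV}$ minimises
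$$
M(D)=\sum_{k=1}^K\|\mathbf Y_k-\mathbf X_k\bar\beta_{(-k),D}\|^2, \tag{1}
$$
which is $n$ times Jung's criterion (4). Scoring every prediction separately gives instead the reversed CV criterion
$$
R(D)=\sum_{k=1}^K\|\mathbf Y_{(-k)}-\mathbf X_{(-k)}\hat\beta_{k,D}\|^2, \tag{2}
$$
with minimiser $D_{RCV}$. Ties may be broken arbitrarily.

### 2.2. Theoretical properties under the published conditions

For a set $A$ of observations, let $\mathbf G_A=|A|^{-1}\sum_{i\in A}\mathbf x_i\mathbf x_i'$. We write $\mathbf G_k$, $\mathbf G_{(-k)}$ and $\mathbf G$ when $A$ is fold $k$, its complement and the whole sample, respectively. Let $\mathbf X_D$ consist of the columns in $D$, and let $\mathbf H_D$ be the projection onto their span, with diagonal entries $h_{i,D}$. We use the spectral norm for matrices; the choice is immaterial because $p$ is fixed. Jung's conditions are as follows.

- **(C1)** $\mathbf X'\mathbf X=O(n)$ and $(\mathbf X'\mathbf X)^{-1}=O(1/n)$.
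- **(C2)** $\max_i h_{i,D}\to0$ for every $D$.
- **(C3)** $\liminf_n\|(\mathbf I-\mathbf H_D)\mathbf X\beta\|^2/n$ is positive if $D\not\supseteq D^*$, and zero otherwise.
- **(C4)** $\delta_n:=\max_{|A|=n_K}\|\mathbf G_A-\mathbf G_{A^c}\|\to0$.
- **(C5)** $K=O(\log n)$.

The maximum in (C4) runs over *all* subsets of size $n_K$. It therefore includes the subset on which a given entry of $\mathbf x_i\mathbf x_i'$ is largest. This makes the matrices $\mathbf x_i\mathbf x_i'$, which have rank at most one, nearly constant on average. By (C1), however, their mean is well conditioned.

**Theorem 2.1:** *Conditions* (C1) *and* (C4) *imply $p=1$. Consequently, Theorem 2.2 of Jung (2018) holds as stated: under* (C1)–(C5),
$$
\lim_{n\to\infty}\mathrm{Prob}(D_{MPCV}=D^*)=1 .
$$

The original argument cannot be completed as written, even for $p=1$. Jung's Lemma 2.1 asserts that, for each fold and each $D\supseteq D^*$,
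$$
n_K\left\{\frac{\|\mathbf Y_{(-k)}-\mathbf X_{(-k)}\hat\beta_{k,D}\|^2}{n-n_K}-\frac{\boldsymbol\epsilon'\boldsymbol\epsilon}{n}\right\} \tag{3}
$$
tends to $d\sigma^2$ in probability. Take $p=1$, $x_i=1$, errors equal to $\pm1$, and $K\to\infty$ subject to (C5). All five conditions hold. In terms of the mean errors inside and outside the fold, (3) equals $n_K\bar\epsilon_k^2-2n_K\bar\epsilon_k\bar\epsilon_{(-k)}$. This converges in distribution to $\chi_1^2$ and not to a constant.

### 2.3. Theoretical properties under balanced folds

Shao (1993) requires balance only for the splits that are used. The corresponding condition here is

- **(C4′)** $\max_k\|\mathbf G_k-\mathbf G_{(-k)}\|\to0$.

The matrix $\mathbf G$ is a convex combination of $\mathbf G_k$ and $\mathbf G_{(-k)}$. Hence (C1) and (C4′) give, uniformly in $k$,
$$
\mathbf G_k=\mathbf G+o(1),\qquad \mathbf G_{(-k)}=\mathbf G+o(1),\qquad \lambda_{\min}(\mathbf G_k)\ge c \tag{4}
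$$
for some $c>0$ and all large $n$. In particular, all the fits eventually exist.

The next lemma is a weak law for quadratic forms. Its proof uses the classical truncation argument for weighted averages (cf. Jamison, Orey, and Pruitt 1965).

**Lemma 2.2:** *If $\mathbf P=\mathbf P_n$ is a deterministic orthogonal projection of rank $r\to\infty$, then $\boldsymbol\epsilon'\mathbf P\boldsymbol\epsilon/r\to\sigma^2$ in probability.*

To see why *MPCV* fails under (C4′), suppose that all the $\mathbf G_k$ are equal. Then $\bar\beta_{(-k),D}$ is exactly the least-squares estimate from the observations outside fold $k$. So *MPCV* coincides with ordinary $K$-fold CV. The agreement of averaged and pooled estimates is familiar in distributed estimation (Rosenblatt and Nadler 2016). The following theorem shows that approximate balance is enough to produce the overfitting found by Zhang (1993).

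**Theorem 2.3:** *Suppose that* (C1), (C2) *and* (C4′) *hold, and that $D^*\ne\{1,\ldots,p\}$.*

(a) *For every sequence $K\ge2$, we have $\limsup_n\mathrm{Prob}(D_{MPCV}=D^*)<1$. If $K\to\infty$, then*
$$
\limsup_{n\to\infty}\mathrm{Prob}(D_{MPCV}=D^*)\le\mathrm{Prob}(\chi_1^2\le2)\approx0.843 .
$$

(b) *If $K$ is fixed, then also $\limsup_n\mathrm{Prob}(D_{RCV}=D^*)<1$.*

Thus the criterion must be changed, and for (2) the number of folds must diverge, which (C5) does not require. These two changes suffice.

**Theorem 2.4:** *Suppose that* (C1) *and* (C4′) *hold, $K\to\infty$ and $n_K\to\infty$. Then, in probability,*
$$
\frac{R(D)-(K-1)\boldsymbol\epsilon'\boldsymbol\epsilon}{K(K-1)}\longrightarrow
\begin{cases}d\sigma^2,& D\supseteq D^*,\\ \infty,& D\not\supseteq D^*.\end{cases} \tag{5}
$$
*Consequently, $\mathrm{Prob}(D_{RCV}=D^*)\to1$.*

The left side of (5) is the average of (3) over the folds. So the expansion that Jung claims for each fold holds on average when $K\to\infty$. Conditions (C2) and (C3) are not assumed, and (C5) is relaxed to $K=o(n)$.

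Theorem 2.4 is not a case of Shao's result for balanced incomplete block designs. Two observations share $K-1$ validation sets if they lie in the same fold, and $K-2$ otherwise, so pairs are not balanced. Zheng (2019) noted the same obstruction for $hv$-block CV.

Unlike (C4), condition (C4′) holds for ordinary designs with random folds. Suppose that $|x_{ij}|\le a$, that (C5) holds, and that the partition is uniformly random and independent of the errors. Hoeffding's (1963, Theorems 2 and 4) inequality for sampling without replacement gives
$$
\mathrm{Prob}\{|(\mathbf G_k-\mathbf G)_{jl}|>t\}\le2\exp\{-n_Kt^2/(2a^4)\},\qquad t>0 .
$$
This bound remains summable in $n$ after multiplication by $Kp^2$. Since $\mathbf G_k-\mathbf G_{(-k)}=K(\mathbf G_k-\mathbf G)/(K-1)$, the Borel–Cantelli lemma gives (C4′) almost surely. Theorems 2.3 and 2.4 then apply conditionally on the partitions, and unconditionally by Fatou's lemma.

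For a concrete counterexample, take $\mathbf x_i=(1,(-1)^i)'$, $\beta=(1,0)'$ and $K\sim\log n$ random folds. Conditions (C1)–(C3), (C4′) and (C5) hold. Yet *MPCV* includes the irrelevant variable with probability above $0.15$ for all large $n$.

## 3. Discussion

The two criteria are linked by the usual decomposition of a sum of squares about its mean, known for ensembles as the ambiguity decomposition (Krogh and Vedelsby 1995):
$$
R(D)=(K-1)M(D)+\sum_{k=1}^K\sum_{l\ne k}\|\mathbf X_k(\hat\beta_{l,D}-\bar\beta_{(-k),D})\|^2 .
$$
The last term measures disagreement among the single-fold fits. It supplies the penalty that excludes irrelevant variables in Theorem 2.4, and averaging the predictions removes it. This is the second gap in the original argument, which studies the summands of $R$ and transfers the conclusion to $M$.

Our results concern identification by least squares with fixed $p$ and equal fold sizes. They do not assess the finite-sample or predictive performance of *MPCV*. Nor do we treat its LASSO version (Jung 2018, Theorem 2.3), whose published proof rests on the linear-model argument discussed here.

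## Appendix

**Proof of Theorem 2.1:** Fix $j,l\le p$ and put $a_i=x_{ij}x_{il}$. Let $A$ index the $n_K$ largest of the $a_i$, and let $t_{jl}=\min_{i\in A}a_i$. Then
$$
\frac1n\sum_{i=1}^n|a_i-t_{jl}|
\le\sum_{i\in A}\frac{a_i-t_{jl}}{n_K}+\sum_{i\notin A}\frac{t_{jl}-a_i}{n-n_K}
=(\mathbf G_A-\mathbf G_{A^c})_{jl}\le\delta_n .
$$
With $\mathbf T=(t_{jl})$, summing over $j,l$ gives $n^{-1}\sum_i\|\mathbf x_i\mathbf x_i'-\mathbf T\|\le p^2\delta_n$. Hence $\mathbf G$ and at least one $\mathbf x_i\mathbf x_i'$ both lie within $p^2\delta_n$ of $\mathbf T$. If $p\ge2$, a unit vector $\mathbf v$ orthogonal to this $\mathbf x_i$ satisfies $\mathbf v'\mathbf G\mathbf v\le2p^2\delta_n\to0$, contradicting (C1). So $p=1$. There is then only one candidate, and $D_{MPCV}=\{1\}=D^*$. ∎

**Proof of Lemma 2.2:** We have $\sum_iP_{ii}=\sum_{i,j}P_{ij}^2=r$ and $P_{ii}\ge0$. Thus
$$
\boldsymbol\epsilon'\mathbf P\boldsymbol\epsilon-r\sigma^2=\sum_{i\ne j}P_{ij}\epsilon_i\epsilon_j+\sum_iP_{ii}(\epsilon_i^2-\sigma^2).
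$$
The first sum has second moment $2\sigma^4\sum_{i\ne j}P_{ij}^2\le2\sigma^4r$, so it is $o_p(r)$. Given $\eta>0$, truncate and centre to write $\epsilon_i^2-\sigma^2=f(\epsilon_i)+g(\epsilon_i)$, where $f$ is bounded, $Ef(\epsilon_i)=0$ and $E|g(\epsilon_i)|\le\eta$. The second sum then has expected absolute value at most $\sqrt r\sup|f|+r\eta$. As $\eta$ is arbitrary, it too is $o_p(r)$. ∎

**Proof of Theorem 2.3:** Choose $j\notin D^*$ and put $D=D^*\cup\{j\}$. The true model can be selected only if it scores no worse than $D$, so we compare these two models.

Apply Gram–Schmidt to $\mathbf X_D$, taking column $j$ last. This gives $\mathbf U=\mathbf X_D\mathbf Q$ with $\mathbf U'\mathbf U=n\mathbf I$, where $\mathbf Q$ is upper triangular and is bounded by (C1). Let $\boldsymbol\xi$ be the last column of $\mathbf U$. Take $\mathbf V=\mathbf U$ for model $D$, and let $\mathbf V$ be $\mathbf U$ without $\boldsymbol\xi$ for model $D^*$. This reparametrisation changes no prediction. For either model, put
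$$
\boldsymbol\Gamma_k=\mathbf V_k'\mathbf V_k/n_K,\qquad \mathbf z_k=\mathbf V_k'\boldsymbol\epsilon_k/\sqrt{n_K}.
$$
By (4), $\boldsymbol\Gamma_k\to\mathbf I$ uniformly in $k$, so $\eta_n:=\max_k\|\boldsymbol\Gamma_k^{-1}-\mathbf I\|\to0$. The $\mathbf z_k$ are independent and centred, with covariance matrices $\sigma^2\boldsymbol\Gamma_k$. Both models are correct, so the prediction of $\mathbf Y_k$ from fold $l$ is
$$
\mathbf X_k\beta+\mathbf V_k\boldsymbol\Gamma_l^{-1}\mathbf z_l/\sqrt{n_K}. \tag{A1}
$$

(a) Put $\mathbf u_k=(K-1)^{-1}\sum_{l\ne k}\boldsymbol\Gamma_l^{-1}\mathbf z_l$ and $\mathbf v_k=(K-1)^{-1}\sum_{l\ne k}\mathbf z_l$. For either model, we claim that
$$
M-\boldsymbol\epsilon'\boldsymbol\epsilon=\sum_k(\mathbf u_k'\boldsymbol\Gamma_k\mathbf u_k-2\mathbf z_k'\mathbf u_k)=\sum_k(\|\mathbf v_k\|^2-2\mathbf z_k'\mathbf v_k)+o_p(1). \tag{A2}
$$
The first equality follows from (A1). For the second, independence gives $E\sum_k\|\mathbf v_k\|^2=O(1)$ and $E\sum_k\|\mathbf u_k-\mathbf v_k\|^2=O(\eta_n^2)$. Hence $\sum_k\mathbf u_k'\boldsymbol\Gamma_k\mathbf u_k=\sum_k\|\mathbf v_k\|^2+o_p(1)$. Also,
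$$
\sum_k\mathbf z_k'(\mathbf u_k-\mathbf v_k)=\frac1{K-1}\sum_{k<l}\mathbf z_k'(\boldsymbol\Gamma_k^{-1}+\boldsymbol\Gamma_l^{-1}-2\mathbf I)\mathbf z_l .
$$
The summands on the right are centred and uncorrelated, so the whole expression has second moment $O(\eta_n^2)$. This proves (A2).

The last sum in (A2) is additive over coordinates, and the two models differ only in the coordinate $w_k=\boldsymbol\xi_k'\boldsymbol\epsilon_k/\sqrt{n_K}$. Let $\bar w$ be the mean of the $w_k$, and put $s^2=\sum_k(w_k-\bar w)^2/(K-1)$. The corresponding coordinate of $\mathbf v_k$ is $\bar w-(w_k-\bar w)/(K-1)$. Substitution gives
$$
M(D)-M(D^*)=\frac{2K-1}{K-1}\,s^2-K\bar w^2+o_p(1). \tag{A3}
$$

Lindeberg's theorem gives $\mathbf a'\boldsymbol\epsilon\to N(0,\sigma^2)$ in distribution for deterministic unit vectors $\mathbf a=\mathbf a_n$ with $\|\mathbf a\|_\infty\to0$. Here $\|\boldsymbol\xi\|_\infty^2/n\le\max_ih_{i,D}\to0$, because $\mathbf H_D=\mathbf U\mathbf U'/n$. Moreover, $\|\boldsymbol\xi_k\|^2/n_K\to1$ uniformly in $k$.

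Suppose first that $K\to\infty$. Then $K\bar w^2=(\boldsymbol\xi'\boldsymbol\epsilon)^2/n\to\sigma^2\chi_1^2$ in distribution. In addition,
$$
\sum_kw_k^2=(1+o(1))\sum_k(\boldsymbol\xi_k'\boldsymbol\epsilon_k)^2/\|\boldsymbol\xi_k\|^2 ,
$$
and the last sum is the quadratic form of a projection of rank $K$. Lemma 2.2 therefore gives $s^2\to\sigma^2$ in probability. So (A3) converges in distribution to $\sigma^2(2-\chi_1^2)$, which yields the stated bound.

Suppose next that $K$ is fixed. Then $(w_1,\ldots,w_K)\to N(0,\sigma^2\mathbf I_K)$ in distribution. The quadratic form in (A3) is negative near $(1,\ldots,1)$, so its limit is negative with positive probability.

For a general sequence $K$, take a subsequence attaining the upper limit of $\mathrm{Prob}(D_{MPCV}=D^*)$. It has a further subsequence on which $K$ is constant or diverges, and one of the two cases applies.

(b) For fixed $K$, (A1) gives $R-(K-1)\boldsymbol\epsilon'\boldsymbol\epsilon=\sum_{k\ne l}(\|\mathbf z_l\|^2-2\mathbf z_k'\mathbf z_l)+o_p(1)$ for either model. Therefore
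$$
R(D)-R(D^*)=\sum_{k\ne l}(w_l^2-2w_kw_l)+o_p(1).
$$
This form is also negative near $(1,\ldots,1)$, and the same normal limit completes the proof. ∎

**Proof of Theorem 2.4:** Fix $D$, and put $\mathbf b_k=\hat\beta_{k,D}-\beta$ and $L=\sum_k\|\mathbf X_{(-k)}\mathbf b_k\|^2$. Expanding (2) gives
$$
R(D)-(K-1)\boldsymbol\epsilon'\boldsymbol\epsilon=L-2\sum_k\boldsymbol\epsilon_{(-k)}'\mathbf X_{(-k)}\mathbf b_k . \tag{A4}
$$

Let $\mathbf P$ be the block-diagonal projection, of rank $Kd$, that fits model $D$ separately on each fold. Put $B=\|(\mathbf I-\mathbf P)\mathbf X\beta\|^2$. The vectors $\mathbf X_k\mathbf b_k$ stack to $\mathbf P\boldsymbol\epsilon-(\mathbf I-\mathbf P)\mathbf X\beta$, whose two terms are orthogonal. By (4), $\|\mathbf X_{(-k)}\mathbf b\|^2=(1+o(1))(K-1)\|\mathbf X_k\mathbf b\|^2$ uniformly in $k$ and $\mathbf b$. Lemma 2.2 now gives
$$
\frac{L}{K(K-1)}=(1+o(1))\,\frac{\boldsymbol\epsilon'\mathbf P\boldsymbol\epsilon+B}{K}=(1+o_p(1))\Big(d\sigma^2+\frac BK\Big). \tag{A5}
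$$

If $D\supseteq D^*$, then $B=0$. Otherwise, choose $j\in D^*\setminus D$. On fold $k$, the vector $(\mathbf I-\mathbf P)\mathbf X\beta$ has the form $\mathbf X_k\gamma$ with $\gamma_j=\beta_j$. Hence $B/K\ge cn_K\beta_j^2\to\infty$ by (4).

It remains to bound the sum in (A4). Let $\boldsymbol\Pi_k$ project onto the column space of $\mathbf X_{(-k)}$, and put $W=\sum_k\|\boldsymbol\Pi_k\boldsymbol\epsilon_{(-k)}\|^2$. By the Cauchy–Schwarz inequality, that sum is at most $\sqrt{WL}$ in absolute value. Now $EW=Kp\sigma^2$, whereas $1/L=O_p(K^{-2})$ by (A5). So $\sqrt{WL}=o_p(L)$, and (5) follows.

There are finitely many candidates, and the limit in (5) is uniquely minimised at $D^*$. Hence $\mathrm{Prob}(D_{RCV}=D^*)\to1$. ∎
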